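\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Rad}{Rad}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Hindsight in ROC Analysis\\ for Paired Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ROC curve of a paired comparison model is often drawn from the games used to fit the model, and then read as a measure of how well games can be predicted. We determine, to leading order, how much of such a curve can be guaranteed in advance when nothing is assumed about the outcomes. A randomized forecaster reports a win probability of finite precision before each game, and its Winner-Loser ROC curve is compared with those of the best ratings chosen after the season. On any fixed schedule in which $m$ teams play $G$ games each, the minimax shortfall in area is asymptotically equal to the expected area above the diagonal that the best ratings obtain from fair coin flips. This quantity is of order $G^{-1/2}$. The same identity holds at each fixed point of the curve, and one forecaster attains all of these bounds at once. When pairings may be chosen adaptively and $G$ is the average number of games per team, the minimax shortfall in area is asymptotically $2\sqrt{\log m/(3G)}$. These limits require $G\to\infty$, or $G/\log m\to\infty$ in the adaptive case, and a number of games subexponential in $m$. The same corrections give model-free lower confidence bounds for the true ROC curve. The forecasters are explicit, but we do not claim that they are computationally efficient.
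\end{abstract}

\section{Introduction}
\label{sec:intro}
Paired comparison models, such as those of Bradley and Terry \cite{bt} and Thurstone \cite{thurstone}, turn the results of head-to-head games into ratings and win probabilities. Their ability to discriminate is awkward to assess by an ordinary ROC curve, because either team in a game may be called the ``success''. Huo and Glickman \cite{hg} removed this ambiguity with their Winner-Loser (WL) and Strong-Weak (SW) curves. They proved convergence for a fixed number of teams. To compare the parity of leagues with different numbers $G$ of games per team, they standardized the area $c$ under the fitted curve as $\sqrt G\,(c-1/2)$.

A fitted curve benefits from hindsight, since ratings computed after a season will separate winners from losers even when every game is a coin flip. To read the curve as evidence of predictability, one needs to know how much of it could have been achieved before the games were played. We call the smallest shortfall that can be guaranteed over all seasons the \textit{price of hindsight}, and we determine it with its leading constant in large leagues with many games per team.

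On a fixed schedule the answer is a simple rule. Take the largest area that any ratings achieve on the observed season, and subtract the excess over $1/2$ that the same maximization gives, on average, for coin flips. Up to a remainder, a single forecaster achieves what is left on every possible season, and no smaller deduction can be guaranteed. The remainder is of lower order when all teams play $G$ games, $G$ is large, and the number of games is subexponential in the number of teams $m$. The rule also applies to each point of the curve. When pairings can react to earlier results and $G$ is large compared with $\log m$, the price is greater by a factor of order $\sqrt{\log m}$, and we compute it explicitly. Inflation of fitted statistics by adaptive pairing has been reported empirically in comparative judgement \cite{bramley}.

The closest precedent is the theorem of Cover \cite{cover}, developed in \cite{cb}, that the minimax regret for the number of correct picks against fixed experts is a Rademacher average. It concerns essentially one point of the ROC curve. For correct picks against the best ranking on adaptive schedules, the order of the regret is known \cite{kns,hks}, and regret bounds for Elo ratings under logarithmic loss appear in \cite{elo}. These criteria are sums over games. An ROC curve depends on the ranks of the forecasts, which are unknown until the season ends, and each forecast must serve every threshold. Work on omniprediction handles many thresholds together by combining calibration with small residuals on a family of tests \cite{gopalan}. Its online form is due in particular to Okoroafor, Kleinberg and Kim \cite{okk}, whose reduction we use. Their bounds, like the usual Rademacher penalties \cite{kolt}, do not identify the leading constant. Our contribution is to show that the whole curve and its area can be guaranteed with no loss in that constant, and to find the constant for adaptive schedules.

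Section~\ref{sec:models} describes the models and the forecasting protocol. Section~\ref{sec:roc} expresses the WL-ROC curve through signed ranks and defines the price of hindsight. Section~\ref{sec:price} states the main results, Section~\ref{sec:applications} applies them to the standardized area, and Section~\ref{sec:conclusions} concludes. Proofs are given in the appendices.

\section{Paired comparison models and sequential forecasts}
\label{sec:models}
Suppose $m$ teams play $N\ge2$ games, and let $G=2N/m$. Game $t$ is between teams $i_t\ne j_t$. Its outcome is $y_t=1$ if $i_t$ wins and $y_t=-1$ otherwise. We write $[N]=\{1,\dots,N\}$ and $\sgn(0)=0$. The letter $C$ denotes an absolute constant whose value may change from line to line.

A model assigns to the games a \textit{score vector} $s\in\R^N$. The sign of $s_t$ names the favorite and $|s_t|$ measures confidence. We consider two main classes.
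\begin{itemize}
\item \textit{Linear scores} have the form $s_t=\mu_{i_t}-\mu_{j_t}$ with $\mu\in\R^m$. An ROC curve does not depend on the strictly increasing link function, so this class covers the Bradley-Terry and Thurstone-Mosteller models, however they are fitted.
\item \textit{Transitive scores} have the form $s_t=S(i_t,j_t)$, where $S$ is an antisymmetric matrix and, for some ranking of the teams, $S(i,j)\ge S(i',j)$ for all $j$ whenever $i$ is ranked above $i'$. This class contains the linear scores and corresponds to strong stochastic transitivity \cite{shah}.
\end{itemize}
More generally, we say that a nonempty class $\mathcal S\subset\R^N$ has \textit{dimension at most $d$} if the sets $\{t:s_t>\theta\}$ and $\{t:s_t<-\theta\}$, for $s\in\mathcal S$ and $\theta\ge0$, together have Vapnik-Chervonenkis (VC) dimension at most $d$. Linear predictors with $q$ coefficients have dimension at most $q+1$, which allows for home advantage and other covariates. Transitive scores have dimension at most $2m$. Indeed, $\{j:S(i,j)>\theta\}$ consists of the lowest-ranked teams, so each of the sets above has the form $\{t:\alpha_{i_t}+\alpha'_{j_t}>0\}$ with $\alpha,\alpha'\in\R^m$.

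A \textit{forecaster} sees the past and the pairing for game $t$, and announces a multiple $p_t$ of $1/N$ in $[-1,1]$. This stands for the probability $(1+p_t)/2$ that $i_t$ wins. The forecaster may randomize. Nature chooses $y_t$ knowing the past and the forecaster's strategy, but without seeing the current random draw. On a \textit{fixed schedule}, all pairings are known at the outset. On an \textit{adaptive schedule}, Nature also chooses each pairing in light of the past, and the forecaster initially knows only $m$ and $N$.

\section{ROC analysis}
\label{sec:roc}

\subsection{WL-ROC curves and signed ranks}
The WL-ROC curve of $s$ is the ROC curve that separates the $N$ winners, with scores $y_ts_t$, from the $N$ losers, with scores $-y_ts_t$. It is symmetric about the antidiagonal. Its area is the WL-c-statistic
\begin{equation}
\label{eq:mw}
c(s)=\frac12+\frac1{2N^2}\sum_{t,u}\sgn(y_ts_t+y_us_u).
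\end{equation}
For $\theta\ge0$, call $v=(\sgn(s_t)\one\{|s_t|>\theta\})_{t\in[N]}$ a \textit{threshold vector} of $s$. At threshold $\theta$, the true and false positive rates have sum $\|v\|_1/N$ and difference $\ip yv/N$.

To interpolate between thresholds, fix $x\in[0,1]$. Distribute a total weight $Nx$ over the games in decreasing order of $|s_t|$, giving each game at most $1$ and treating equal values of $|s_t|$ equally. Let $\omega_t(s,x)$ be the weight of game $t$, which increases from $0$ to $1$ with $x$. Define
\[
w_t(s,x)=\sgn(s_t)\,\omega_t(s,x),\qquad J_s(x)=\frac{\ip{y}{w(s,x)}}N .
\]
The WL-ROC curve consists of the points $\frac12\big(x-J_s(x),\,x+J_s(x)\big)$ and their mirror images. Thus $J_s$ measures height above the diagonal, and one curve lies above another exactly when its function $J$ is larger. Integrating gives
\begin{equation}
\label{eq:rank}
c(s)=\frac12+\int_0^1J_s(x)\,dx=\frac12+\frac{\ip y{\psi(s)}}N,\qquad \psi(s)=\int_0^1w(s,x)\,dx .
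\end{equation}
Here
\[
\psi_t(s)=\frac{\sgn(s_t)}N\sum_u\Big(\one\{|s_u|<|s_t|\}+\tfrac12\one\{|s_u|=|s_t|\}\Big),
\]
so the WL-c-statistic is a Wilcoxon signed-rank statistic.

We use three consequences of the definitions. First, $w(s,x)$ is a convex combination of two threshold vectors of $s$, and the corresponding average of their squared Euclidean norms is $\|w(s,x)\|_1\le Nx$. Second, $\|\psi(s)\|_2^2\le\sum_{t}(t-\frac12)^2/N^2\le N/3$. Third, for all $p,s\in\R^N$,
\begin{equation}
\label{eq:np}
\ip p{w(s,x)}\le\ip p{w(p,x)},
\end{equation}
because $w(p,x)$ puts its weight on the largest $|p_t|$, with the correct signs. This is the Neyman-Pearson lemma; see \cite{byrne} for related properties of rank-sum scores.

\subsection{Other codings of the outcomes}
The WL area has an extremal property that makes it the natural benchmark. Suppose the outcomes have true means in $(-1,1)$. A \textit{coding} selects a reference team for each game, possibly at random but independently of the outcomes. Its \textit{limiting c-statistic} is the area under the population ROC curve for a uniformly chosen game, with the reference team's true win probability as the score. Selecting the reference by a fair coin gives the limiting WL-c-statistic of \cite{hg}. Selecting the favorite gives the limiting SW-c-statistic.

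\begin{proposition}
\label{prop:coding}
On every fixed schedule, the limiting c-statistic of any coding is at least the limiting SW-c-statistic and at most the limiting WL-c-statistic.
\end{proposition}

The inequality between the two endpoints was proved in \cite{hg} for balanced round robins. The proof of Proposition~\ref{prop:coding} is in Appendix~\ref{app:other}. From now on we consider only WL-ROC curves.

\subsection{The price of hindsight}
For a class $\mathcal S$ of scores, the best area and the best height available after the season are
\[
c^*=\max_{s\in\mathcal S}c(s),\qquad J^*(x)=\max_{s\in\mathcal S}J_s(x).
\]
They bound the area and the curve of every model fitted within the class. The forecasts $p=(p_1,\dots,p_N)$ also form a score vector. The \textit{prices of hindsight} for the area and for the height at $x$ are
\[
H=\inf\sup E\big[c^*-c(p)\big],\qquad h(x)=\inf\sup E\big[J^*(x)-J_p(x)\big],
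\]
where the infimum is over forecasters and the supremum is over strategies of Nature.

Some limit on the precision of forecasts is essential here. Without one, a forecaster could announce the midpoint of an interval in $(0,1)$, and then keep its lower half after $y_t=1$ and its upper half after $y_t=-1$. Every correct forecast would outrank every incorrect one, and the area on coin flips would tend to $3/4$.

\section{Main results}
\label{sec:price}

\subsection{Fixed schedules}
Let $E_0$ denote expectation when the outcomes are independent fair coin flips. Define
\[
B=E_0\,c^*-\tfrac12,\qquad b(x)=E_0\,J^*(x).
\]
These quantities depend only on the schedule and the class of scores.

\begin{theorem}
\label{thm:fixed}
Fix a schedule and a class $\mathcal S$ of dimension at most $d$, where $1\le d\le N$. Let
\[
\rho=\Big(\frac dN\Big)^{5/8}\sqrt{\log\frac{eN}d}+\sqrt{\frac{\log N}N}.
\]
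\begin{enumerate}
\item[(a)] There is a forecaster such that, against every strategy of Nature, with probability at least $1-1/N$,
\[
c(p)\ge c^*-B-C\rho\qquad\text{and}\qquad J_p(x)\ge J^*(x)-b(x)-C\rho\quad\text{for all }x\in[0,1].
\]
\item[(b)] $|H-B|\le C\rho$, and $|h(x)-b(x)|\le C\rho$ for all $x\in[0,1]$.
\item[(c)] Suppose $\mathcal S$ is the class of linear scores or of transitive scores, and every team plays $G\ge4$ games. Then
\[
\frac1{C\sqrt G}\le B\le\frac C{\sqrt G},\qquad \frac x{C\sqrt G}\le b(x)\le\frac C{\sqrt G}.
\]
Along any sequence of such schedules with $G\to\infty$ and $\log N=o(m)$, we have $H/B\to1$, and $h(x)/b(x)\to1$ for each fixed $x\in(0,1]$.
\end{enumerate}
\end{theorem}

The schedule need not be connected, and $G$ may grow arbitrarily slowly. The best scores may be different at different points of the curve; the forecaster competes with all of them at once. The proof, in Appendix~\ref{app:fixed}, rests on a comparison of the residuals $y_t-p_t$ with fair coins. Residuals can be twice as large as coins, but under the forecast their variance is at most $1$. We construct a forecaster for which only that variance matters to leading order.

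\subsection{Adaptive schedules}
When pairings react to results, the schedule can be arranged so that noise resembles a ranking. In this case the prices have closed forms. The benchmarks $c^*$ and $J^*$ are computed on the schedule actually played, and teams need not play equally often.

\begin{theorem}
\label{thm:adaptive}
Consider adaptive schedules, with the class of linear scores or of transitive scores. Suppose $m\to\infty$, $G/\log m\to\infty$ and $\log N=o(m)$. Let
\[
\tau=\sqrt{\frac{2m\log m}N}=2\sqrt{\frac{\log m}G}.
\]
\begin{enumerate}
\item[(a)] There is a forecaster such that, against every strategy of Nature, with probability at least $1-1/N$,
\[
c(p)\ge c^*-\Big(\frac1{\sqrt3}+o(1)\Big)\tau\qquad\text{and}\qquad J_p(x)\ge J^*(x)-\big(\sqrt x+o(1)\big)\tau\quad\text{for all }x\in[0,1].
\]
The $o(1)$ terms depend only on $m$ and $N$.
\item[(b)] $H/\tau\to1/\sqrt3$, and $h(x)/\tau\to\sqrt x$ for each fixed $x\in(0,1]$. In each case Nature attains the limit with fair coin flips and a suitable pairing rule.
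\end{enumerate}
\end{theorem}

Thus coin flips are again asymptotically least favorable. The transitive class has the same leading price as the linear class, although it has $\binom m2$ parameters in place of $m-1$. The proof is in Appendix~\ref{app:adaptive}.

\subsection{Lower confidence bounds for the true curve}
Now let the season follow an arbitrary probability law. Let $p^\circ_t$ be the conditional mean of $y_t$ given the past and the current pairing. Define the true curve and area by
\[
J^\circ(x)=\frac{\ip{p^\circ}{w(p^\circ,x)}}N,\qquad c^\circ=\frac12+\int_0^1J^\circ(x)\,dx .
\]
For independent games from a linear model on a fixed schedule, this is the limiting true WL-ROC curve of \cite{hg} for that design. The definition also allows changing strengths, dependence and intransitivity.

\begin{corollary}
\label{cor:true}
In the setting of either theorem and under every law of the season, the inequalities of part (a) hold with probability at least $1-1/N$ when $c(p)$ and $J_p$ are replaced by $c^\circ$ and $J^\circ$. The supremum of $E[c^*-c^\circ]$ over all laws is $B+O(\rho)$ in the setting of Theorem~\ref{thm:fixed}, and $(1+o(1))\tau/\sqrt3$ in the setting of Theorem~\ref{thm:adaptive}.
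\end{corollary}

\section{Applications}
\label{sec:applications}
Theorem~\ref{thm:fixed}(c) supports the factor $\sqrt G$ in the standardized area of \cite{hg}. In those units, the price of hindsight is asymptotically bounded above and below on all fixed schedules with equal numbers of games per team. Its value, however, depends on the schedule. Table~\ref{table:price} gives three examples. The first two are derived in Appendix~\ref{app:other}, and the third is Theorem~\ref{thm:adaptive}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|}
\hline
Schedule & Asymptotic value of $\sqrt G\,H$\\
\hline
$m/2$ separate series of $G$ games & $1/\sqrt\pi\approx0.564$\\
Single round robin & bounded, and at least $\sqrt{2/\pi}\approx0.798$\\
Adaptive pairings & $(2/\sqrt3)\sqrt{\log m}$\\
\hline
\end{tabular}
\caption{The standardized price of hindsight for linear scores, in the limits of Theorems~\ref{thm:fixed}(c) and~\ref{thm:adaptive}.}
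\label{table:price}
\end{table}

The value $0.798$ is already reached on coin flips by using the final standings as ratings. For comparison, the standardized WL areas reported in \cite{hg} range from $1.300$ for the NFL to $2.128$ for the NBA. Those leagues do not play single round robins, and our remainder bounds are too coarse to certify a numerical correction for about thirty teams. The table does show that standardization alone does not remove the effect of hindsight. With adaptive pairing, the best standardized area of a league with perfect parity can even diverge.

\section{Conclusions}
\label{sec:conclusions}
We have given the fitted WL-ROC curve an interpretation that needs no model for the outcomes. After subtracting what the best ratings would gain on coin flips, it is, up to the stated remainders, a curve that could have been matched game by game. In the limits of Theorems~\ref{thm:fixed}(c) and~\ref{thm:adaptive}, the deduction is the smallest that works for the best ratings on every season.

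Several questions are left open by these results. Our forecasters use exponentially large sums, and evaluating $B$ requires maximizing a rank statistic, so neither comes with an efficient algorithm. We have not determined the limit of $\sqrt G\,B$ for round robins, or the exact price when $G$ is bounded. It would also be natural to treat the ROC surfaces suggested in \cite{hg} for games with ties.

\appendix

\section{Forecasting with potentials}
\label{app:potentials}
Write $r_t=y_t-p_t$. A \textit{potential} is a sequence $U_0,\dots,U_N$ with the following properties. The value $U_0$ is constant, and $U_t$ is a function of the first $t$ pairings, forecasts and outcomes, defined for all forecasts in $[-1,1]$. With the past and the current pairing held fixed, its value $U_t(p,y)$ at $p_t=p$, $y_t=y$ satisfies
\begin{equation}
\label{eq:potential}
\frac{1+p}2\,U_t(p,1)+\frac{1-p}2\,U_t(p,-1)\le U_{t-1},\qquad |U_t(p,1)-U_t(p,-1)|\le2 .
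\end{equation}
The next lemma is a form of defensive forecasting \cite{vovk}, with randomization between adjacent forecasts as in \cite{okk}.

\begin{lemma}
\label{lem:defensive}
Given $M$ potentials, there is a forecaster such that, against every strategy of Nature, with probability at least $1-1/N$, all of them satisfy
\[
U_N\le U_0+1+4\sqrt{N\log(MN)}.
\]
The same conclusion holds under any law of the season when $p_t=p_t^\circ$.
\end{lemma}

\begin{proof}
For the $\ell$th potential, let $g_t^\ell(p)=\{U_t^\ell(p,1)-U_t^\ell(p,-1)\}/2\in[-1,1]$ and $Z_t^\ell=\sum_{u\le t}g_u^\ell(p_u)r_u$. By \eqref{eq:potential}, $U_N^\ell-U_0^\ell\le Z_N^\ell$. Let $\eta=\frac12\sqrt{\log(MN)/N}$. Since $Z_N^\ell\le2N$, we may assume $\eta\le1/2$.

Before game $t$, let $\bar g$ be the average of the functions $g_t^\ell$ with weights proportional to $\exp(\eta Z_{t-1}^\ell)$. If $\bar g(1)\ge0$, forecast $1$. Otherwise, if $\bar g(-1)\le0$, forecast $-1$. In both cases $\bar g(p_t)r_t\le0$. In the remaining case, some grid point $p$ has $\bar g(p)>0\ge\bar g(p+1/N)$. Randomize between these two points so that $E\bar g(p_t)=0$. Conditionally on the past and on $y_t$,
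\[
E\big[\bar g(p_t)r_t\big]=E\big[\bar g(p_t)(p-p_t)\big]\le1/N .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, the sum $\sum_\ell\exp(\eta Z_t^\ell)$ grows in conditional expectation by a factor of at most $1+\eta/N+4\eta^2$ in each game. Markov's inequality gives
\[
\max_\ell Z_N^\ell\le1+4\eta N+\frac{\log(MN)}\eta=1+4\sqrt{N\log(MN)}
\]
with probability at least $1-1/N$. When $p_t=p_t^\circ$, the conditional mean of $\bar g(p_t)r_t$ is zero and the same calculation applies.
\end{proof}

\subsection*{\underline{From residuals to ROC curves}}
We always use at most $4N$ potentials. Put $L_N=1+4\sqrt{N\log(4N^2)}$, and let $\mathcal E$ be the event that $U_N\le U_0+L_N$ for all of them. Among them we include the $N+1$ calibration potentials
\[
U_t=-\sum_{u\le t}r_u\sgn(p_u)\one\{|p_u|>j/N\},\qquad j=0,\dots,N .
\]
These account for every threshold vector of $p$. Hence $-\ip r{w(p,x)}\le L_N$ on $\mathcal E$ for all $x$. Substituting $y=p+r$, using \eqref{eq:np}, and then integrating over $x$, we obtain on $\mathcal E$, for all $s$ and $x$,
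\begin{equation}
\label{eq:basic}
J_s(x)-J_p(x)\le\frac{\ip r{w(s,x)}+L_N}N,\qquad c(s)-c(p)\le\frac{\ip r{\psi(s)}+L_N}N .
\end{equation}

\subsection*{\underline{Forecasting coin flips}}
If $X^1,\dots,X^M$ are martingales starting at zero with $n$ increments bounded by $1$, then Hoeffding's lemma gives
\begin{equation}
\label{eq:maximal}
E\max_\ell X_n^\ell\le\sqrt{2n\log M}.
\end{equation}
Suppose each outcome is a fair coin flip independent of everything before it. Apply \eqref{eq:maximal} to the sums $\sum_ty_t\sgn(p_t)\one\{|p_t|>j/N\}$. For every forecaster and every pairing rule,
\begin{equation}
\label{eq:coins}
E_0\,c(p)-\frac12\le E_0\max_xJ_p(x)\le\sqrt{\frac{2\log(N+1)}N}.
\end{equation}

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}
Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs. For nonempty $W\subset[-1,1]^N$, put $\Rad(W)=N^{-1}E\sup_{w\in W}\ip\varepsilon w$. Then $B=\Rad(\{\psi(s):s\in\mathcal S\})$, and $b(x)=\Rad(W_x)$ for $W_x=\{w(s,x):s\in\mathcal S\}$.

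\subsection*{\underline{Comparison of residuals with fair coins}}
The following construction combines random playout \cite{rss} with Lindeberg replacement for a smoothed maximum \cite{chatterjee}. We bound the third derivative by the second, as in \cite{bach}, so that a slight enlargement of the coins absorbs the whole replacement error.

\begin{lemma}
\label{lem:compare}
For every finite nonempty $W\subset[-1,1]^N$ and $0<\beta\le1/6$, there is a potential with
\[
U_N\ge\max_{w\in W}\ip rw,\qquad U_0\le(1+6\beta)N\Rad(W)+\frac{\log|W|}\beta .
\]
\end{lemma}

\begin{proof}
Let $a=e^{4\beta}$, so that $a\le1+6\beta\le2$. Define
\[
F(z)=\frac1\beta\log\sum_{w\in W}e^{\beta\ip zw},\qquad U_t=E_\varepsilon F(r_1,\dots,r_t,a\varepsilon_{t+1},\dots,a\varepsilon_N).
\]
The two bounds follow from $0\le F(z)-\max_w\ip zw\le\beta^{-1}\log|W|$.

To verify \eqref{eq:potential}, fix the past and let $f(z)$ be the value of $U_t$ at $r_t=z$. Under the probability weights proportional to the summands in $F$, the first three derivatives of $F$ in coordinate $t$ are the mean of $w_t$, $\beta$ times its variance, and $\beta^2$ times its third central moment. Since $|w_t|\le1$,
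\[
|f'|\le1,\qquad f''\ge0,\qquad |f'''|\le2\beta f''.
\]
The first inequality gives the second condition in \eqref{eq:potential}. The last gives
\[
e^{-2\beta|z|}f''(0)\le f''(z)\le e^{2\beta|z|}f''(0).
\]
If $y$ is a sign with mean $p$, then $y-p$ has mean zero, variance at most $1$, and absolute value at most $2$. Taylor's theorem yields
\[
Ef(y-p)\le f(0)+\tfrac12e^{4\beta}f''(0)\le f(0)+\tfrac12a^2e^{-2\beta a}f''(0)\le\frac{f(a)+f(-a)}2=U_{t-1}.\qedhere
\]
\end{proof}

\subsection*{\underline{Covering numbers}}
A $\delta$-net of $W$ is a subset that approximates every element within $\delta$ in the norm $\|\cdot\|_1/N$. We use two classical bounds, with $0<\delta\le1$.
\begin{itemize}
\item The indicators of a class of VC dimension at most $d$ have a $\delta$-net of size at most $e(d+1)(2e/\delta)^d$ \cite{haussler}.
\item If $W\subset[-1,1]^N$ has $\delta$-nets of size at most $(A/\delta)^D$ for all $\delta$, where $A\ge e$, then Dudley's entropy integral gives $\Rad(W)\le C\sqrt{D\log(A)/N}$ \cite{dudley}.
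\end{itemize}
Approximating vectors outside a set can be replaced by members of the set at the cost of doubling $\delta$.

Each $w(s,x)$ is a convex combination of two differences of indicators from a class of VC dimension at most $d$. Approximating the four indicators and the mixing weight shows that any set of vectors $w(s,x)$ with $s\in\mathcal S$ has $\delta$-nets of size at most $(C/\delta)^{5d}$. With $\kappa=d/N$, it follows that
\begin{equation}
\label{eq:size}
b(x)\le C\sqrt\kappa,\qquad B\le\int_0^1b(x)\,dx\le C\sqrt\kappa .
\end{equation}

The vectors $\psi(s)$ may need much larger nets, so we split them into two parts. Let $\lambda=\log(e/\kappa)$ and $k=\lceil\kappa^{-1/4}\rceil$. For $u\in[0,1]$, put
\[
\psi^u(s)=\frac1k\sum_{j=0}^{k-1}w\Big(s,\frac{j+u}k\Big),
\]
and define
\[
W'=\{\psi^0(s):s\in\mathcal S\},\qquad W''=\{k(\psi^u(s)-\psi^0(s)):s\in\mathcal S,\ u\in[0,1]\}.
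\]
Both sets lie in $[-1,1]^N$. For $W''$, this is because each coordinate is, up to sign, a sum of increments of $\omega_t(s,\cdot)$ over nonoverlapping intervals. By \eqref{eq:rank},
\begin{equation}
\label{eq:split}
\psi(s)=\psi^0(s)+\frac1k\int_0^1k\big(\psi^u(s)-\psi^0(s)\big)\,du .
\end{equation}
An element of $W'$ or $W''$ combines at most $2k$ vectors $w(s,x)$, with coefficients bounded by $1$. Both sets therefore have $\delta$-nets of size at most $(Ck/\delta)^{10dk}$. Dudley's bound, \eqref{eq:split} and the symmetry of $\varepsilon$ give
\begin{equation}
\label{eq:parts}
\frac{\Rad(W'')}k\le C\sqrt{\frac{\kappa\lambda}k}\le C\rho,\qquad \Rad(W')\le B+\frac{\Rad(W'')}k\le B+C\rho .
\end{equation}

\subsection*{\underline{Proof of (a)}}
Let $\beta=\kappa^{1/8}\sqrt\lambda/9$, which is less than $1/6$ for $0<\kappa\le1$. Take a $\kappa$-net of each of the $N+3$ sets $W'$, $W''$ and $W_{j/N}$, $j=0,\dots,N$. Each net can be chosen with logarithmic size at most $Cdk\lambda$. Apply Lemma~\ref{lem:defensive} to the potentials that Lemma~\ref{lem:compare} assigns to these nets, together with the calibration potentials. Since $|r_t|\le2$, on $\mathcal E$ each of these sets $W$ satisfies
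\begin{align*}
\frac1N\sup_{w\in W}\ip rw&\le(1+6\beta)\Rad(W)+\frac{C\kappa k\lambda}\beta+2\kappa+\frac{L_N}N\\
&\le(1+6\beta)\Rad(W)+C\rho .
\end{align*}
Now $\beta\sqrt\kappa\le\rho$. Combining the last display with \eqref{eq:size}, \eqref{eq:split} and \eqref{eq:parts} gives
\begin{equation}
\label{eq:resfixed}
\frac1N\sup_{s\in\mathcal S}\ip r{w(s,x)}\le b(x)+C\rho,\qquad \frac1N\sup_{s\in\mathcal S}\ip r{\psi(s)}\le B+C\rho .
\end{equation}
The first bound is obtained for multiples $x$ of $1/N$. It extends to all $x$ because $\|w(s,x)-w(s,x')\|_1\le N|x-x'|$. Part (a) follows from \eqref{eq:basic}.

\subsection*{\underline{Proof of (b)}}
The shortfalls never exceed $2$, so the exceptional event in (a) contributes at most $2/N$ to their expectations. Thus $H\le B+C\rho$ and $h(x)\le b(x)+C\rho$. For the reverse inequalities, let Nature flip fair coins and apply \eqref{eq:coins}.

\subsection*{\underline{Proof of (c)}}
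Take $d=2m$, so that $\kappa=4/G\le1$. The upper bounds are \eqref{eq:size}.

For the lower bounds, fix $x\in(0,1]$. Given a set $A$ of teams, call a game a \textit{cross game} if exactly one of its teams is in $A$. Let $a_1$ be the fraction of cross games, and let $a_2$ be the fraction of games inside $A$. If teams enter $A$ independently with probability $x/4$, then
\[
E\Big[a_1-\frac{2a_2}x\Big]\ge\frac{3x}8-\frac x8=\frac x4 .
\]
We can therefore fix a set $A$ with $a_1\ge x/4$ and $a_2\le x/2$.

For $i\in A$, let $n_i\le G$ be its number of cross games and $D_i$ its wins minus losses in those games. Give it rating $1$ if $D_i\ge0$ and $-1$ otherwise. Give all other teams rating $0$. The resulting scores depend only on the cross games, so the other games contribute zero to $E_0J_s(x)$ and $E_0c(s)-1/2$. Khintchine's inequality gives
\[
E_0\sum_{i\in A}|D_i|\ge\frac1C\sum_{i\in A}\sqrt{n_i}\ge\frac{a_1N}{C\sqrt G}.
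\]
The cross games are exactly those with $|s_t|=1$, and only games inside $A$ can have a larger absolute score. Their common weight $\omega_t(s,x)$ is thus at least $\min\{1,x/(2a_1)\}$. Hence $b(x)\ge\min\{a_1,x/2\}/(C\sqrt G)$, which proves the bound for $b(x)$. For the set $A$ chosen with $x=1$, the cross games have a common value $|\psi_t(s)|\ge a_1/2\ge1/8$. This proves the bound for $B$.

Finally, $\rho\sqrt G\le C\big(G^{-1/8}\sqrt{\log G}+\sqrt{\log(N)/m}\big)\to0$, so the limits follow from (b).\qed

\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}
It suffices to prove the upper bounds for transitive scores and the lower bounds for linear scores.

\subsection*{\underline{Proof of (a)}}
For a transitive score matrix $S$ and $\theta\ge0$, call $\sgn(S(i,j))\one\{|S(i,j)|>\theta\}$ a \textit{threshold matrix}. List the teams from lowest to highest rank. Each set $\{j:S(i,j)>\theta\}$ is then an initial segment, whose length is nondecreasing in the rank of $i$. A given ranking therefore admits at most $\binom{2m}m\le4^m$ threshold matrices.

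Let $k=\lceil\sqrt{\log m}\,\rceil$. Let $\mathcal V$ consist of all averages of $k$ threshold matrices sharing a ranking, with repetitions allowed. Then
\[
\log|\mathcal V|\le\Lambda:=m\log m+km\log4=(1+o(1))\,m\log m .
\]
For $V\in\mathcal V$, write $V_t=V(i_t,j_t)$, and identify $V$ with this vector once the schedule is complete. For each $n\in[N]$, put $\eta_n=\sqrt{2\Lambda/n}$ and
\[
U_t^n=\frac1{\eta_n}\log\bigg[\frac1{|\mathcal V|}\sum_{V\in\mathcal V}\exp\Big\{\sum_{u\le t}\Big(\eta_nr_uV_u-\frac{\eta_n^2V_u^2}2\Big)\Big\}\bigg].
\]
Hoeffding's lemma and Jensen's inequality give the first condition in \eqref{eq:potential}. Changing $y_t$ changes each exponent by at most $2\eta_n$, which gives the second. Also $U_0^n=0$.

Apply Lemma~\ref{lem:defensive} to these potentials and the calibration potentials. On $\mathcal E$, for all $V$ and $n$,
\[
\ip rV\le\frac{\eta_n}2\|V\|_2^2+\frac\Lambda{\eta_n}+L_N .
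\]
Consequently, if $z$ is the mean of a random element $V$ of $\mathcal V$ with $E\|V\|_2^2\le n$, then
\begin{equation}
\label{eq:mixture}
\ip rz\le\sqrt{2\Lambda n}+L_N .
\end{equation}
For $z=w(s,x)$ we may take $n=\max\{1,\lceil Nx\rceil\}$.

For $z=\psi(s)$ we use Maurey's sampling argument \cite{pisier}. By \eqref{eq:rank}, $\psi(s)$ is the mean of a random threshold vector of $s$. The average $V$ of $k$ independent copies lies in $\mathcal V$, and
\[
E\|V\|_2^2\le\|\psi(s)\|_2^2+\frac N{4k}\le\frac N3+\frac N{4k}.
\]
Since $L_N=o(N\tau)$, inequality \eqref{eq:mixture} yields, uniformly in $s$ and $x$,
\begin{equation}
\label{eq:resadaptive}
\frac{\ip r{w(s,x)}}N\le\big(\sqrt x+o(1)\big)\tau,\qquad \frac{\ip r{\psi(s)}}N\le\Big(\frac1{\sqrt3}+o(1)\Big)\tau .
\end{equation}
Part (a) follows from \eqref{eq:basic}. Taking expectations gives the upper bounds in (b).

\subsection*{\underline{A pairing rule for coin flips}}
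The next construction adapts Horstein's feedback code \cite{horstein}, in which each query is placed at the current posterior median.

\begin{lemma}
\label{lem:pairing}
Suppose $m\to\infty$ and $N/(m\log m)\to\infty$. There is a pairing rule, depending only on past outcomes, for which
\[
E_0\max_\sigma\sum_{t=1}^Ny_t\sgn\big(\sigma(i_t)-\sigma(j_t)\big)\ge(1-o(1))\sqrt{2Nm\log m},
\]
where $\sigma$ ranges over permutations of $[m]$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<1/2$. Designate $K=\lceil m/\log m\rceil$ teams as anchors, with ratings $1/K,2/K,\dots,1$. Each other team in turn plays $n=\lfloor N/(m-K)\rfloor$ games against anchors. Fewer than $m$ games remain. They may be paired arbitrarily, since $m=o(\sqrt{Nm\log m})$. Define $\gamma>0$ by
\[
n\gamma^2=2(1-2\epsilon)\log K,
\]
and note that $\gamma\to0$.

Consider one team that is not an anchor. Number its games $1,\dots,n$ and record outcomes from its point of view. Start with the density $f_0=1$ on $[0,1]$. Before game $t$, let $a_t$ be the median of $f_{t-1}$, and pair the team with the anchor rated $a_t^+=\lceil Ka_t\rceil/K$. After the game, set
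\[
f_t(z)=f_{t-1}(z)\big(1+\gamma y_t\sgn(z-a_t)\big).
\]
This is a probability density because $a_t$ is the median. After game $n$, draw the team's rating $\mu$ from $f_n$.

The joint density of $\mu$ and the $n$ fair outcomes is
\[
\prod_{t=1}^n\frac{1+\gamma y_t\sgn(\mu-a_t)}2 .
\]
Summing successively over the last outcomes shows three things. The rating $\mu$ is uniform. Its conditional density given $y_1,\dots,y_{t-1}$ is $f_{t-1}$. Given $\mu$ and those outcomes, the sign $\xi_t=y_t\sgn(\mu-a_t)$ has mean $\gamma$, so the $\xi_t$ are independent. In particular,
\[
E\big[y_t\sgn(\mu-a_t^+)\big]\ge\gamma\big(1-2P(a_t\le\mu\le a_t^+)\big).
\]
The interval $[a_t,a_t^+]$ has length at most $1/K$, so
\[
P(a_t\le\mu\le a_t^+)\le K^{-\epsilon}+P\big(f_{t-1}(\mu)>K^{1-\epsilon}\big).
\]
Now $\log f_{t-1}(\mu)=\sum_{u<t}\log(1+\gamma\xi_u)$. Each term has mean $\gamma^2/2+O(\gamma^4)$ and variance $O(\gamma^2)$. The sum therefore has mean at most $(1-2\epsilon+o(1))\log K$ and variance $O(\log K)$. By Chebyshev's inequality, the last probability tends to zero uniformly in $t$.

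Each of the $(m-K)n$ games thus contributes at least $(1-o(1))\gamma$ in expectation. Since $\log K\sim\log m$, the total is at least $(1-o(1))\sqrt{2(1-2\epsilon)Nm\log m}$. The ratings are almost surely distinct, and the best ranking does at least as well as the ranking they induce. Letting $\epsilon\to0$ sufficiently slowly completes the proof.
\end{proof}

\subsection*{\underline{Lower bound for the height}}
Fix $x\in(0,1]$. Use Lemma~\ref{lem:pairing} on $m-2$ teams for $\lfloor Nx\rfloor$ games, and rate these teams by the maximizing permutation. Let the other two teams play all remaining games, and give them equal ratings. Every game with a nonzero score then has $\omega_t(s,x)=1$. Hence $E_0J^*(x)\ge(1-o(1))\sqrt x\,\tau$. The right side of \eqref{eq:coins} is $o(\tau)$, so $h(x)\ge(1-o(1))\sqrt x\,\tau$.

\subsection*{\underline{Lower bound for the area}}
Fix an integer $q$ and put $Q=\sum_{j=1}^qj^2$. Split the teams and games into $q$ divisions, with $m_j\sim mj^2/Q$ teams and $N_j\sim N/q$ games in division $j$. Schedule each division by Lemma~\ref{lem:pairing}, and let $\sigma_j$ be its maximizing permutation. Give team $i$ in division $j$ the rating $m^j\sigma_j(i)$.

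The absolute scores in division $j$ lie in $[m^j,m^{j+1})$. For a game $t$ in that division, it follows that
\[
\psi_t(s)=\frac{N_1+\dots+N_{j-1}}N\sgn(s_t)+\frac{N_j}N\,\psi_t^{(j)},
\]
where $\psi^{(j)}$ is the signed-rank vector computed within the division. Let $R_j=\sqrt{2N_jm_j\log m}$. Summing over the games of the division, Lemma~\ref{lem:pairing} gives
\[
E_0\sum_ty_t\sgn(s_t)\ge(1-o(1))R_j .
\]
The vector $\psi^{(j)}$ is a convex combination of threshold vectors arising from a fixed family of at most $m_j!\,4^{m_j}$ matrices. For each such matrix $V$, the partial sums of $-y_tV(i_t,j_t)$ form a martingale. Thus \eqref{eq:maximal} gives
\[
E_0\sum_ty_t\psi_t^{(j)}\ge-(1+o(1))R_j .
\]
Since $R_j\sim N\tau j/\sqrt{qQ}$, we conclude that
\[
E_0c^*-\frac12\ge\frac1N\sum_{j=1}^q\Big(\frac{j-2}q-o(1)\Big)R_j=\bigg(\frac{Q-q(q+1)}{q\sqrt{qQ}}-o(1)\bigg)\tau .
\]
The last fraction tends to $1/\sqrt3$ as $q\to\infty$. Together with \eqref{eq:coins}, this gives $\liminf H/\tau\ge1/\sqrt3$ and completes the proof.\qed

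\section{Remaining proofs}
\label{app:other}

\subsection{Proof of Corollary~\ref{cor:true}}
Use the same potentials with $p=p^\circ$. By the last statement of Lemma~\ref{lem:defensive}, the residuals $r=y-p^\circ$ satisfy \eqref{eq:resfixed} or \eqref{eq:resadaptive}, respectively, with probability at least $1-1/N$. By \eqref{eq:np},
\[
J_s(x)-J^\circ(x)\le\frac{\ip r{w(s,x)}}N,\qquad c(s)-c^\circ\le\frac{\ip r{\psi(s)}}N .
\]
This proves the confidence bounds and the upper bounds on $E[c^*-c^\circ]$. Under fair coins $c^\circ=1/2$. The matching lower bounds follow from the definition of $B$ and from the pairing rules in Appendix~\ref{app:adaptive}.\qed

\subsection{Proof of Proposition~\ref{prop:coding}}
Let $(1+A)/2$ be the reference team's true win probability in a uniformly chosen game, and let $A'$ be an independent copy of $A$. The law of $|A|$ does not depend on the coding. The limiting c-statistic is $(1+g)/2$, where
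\[
g=\frac{E[(1+A)(1-A')\sgn(A-A')]}{1-(EA)^2}=\frac{E|A-A'|}{1-(EA)^2}=\frac{M-D}{1-(EA)^2},
\]
with $M=E\max\{|A|,|A'|\}\le1$ and $D=E[\sgn(AA')\min\{|A|,|A'|\}]$. By the Cauchy-Schwarz inequality,
\[
D=\int_0^1\big(E[\sgn(A)\one\{|A|>z\}]\big)^2dz\ge(EA)^2 .
\]
Hence $g\le M$, with equality for the WL coding, in which $A$ is symmetric.

Let $g_0\le1$ be the value of $g$ for the SW coding, in which $A\ge0$. For any coding,
\[
M-D-g_0\big(1-(EA)^2\big)=M-g_0-E\Big[\sgn(AA')\big(\min\{|A|,|A'|\}-g_0|AA'|\big)\Big].
\]
The factor multiplying $\sgn(AA')$ is nonnegative. The right side is therefore smallest for the SW coding, where it equals zero. Thus $g\ge g_0$.\qed

\subsection{The fixed schedules in Table~\ref{table:price}}
By Theorem~\ref{thm:fixed}(c), it suffices to consider $B$.

For separate series, list the two teams in the same order throughout each series. Let $\bar y_t$ be the average outcome of the series containing game $t$. Linear scores are exactly the vectors that are constant on each series. By \eqref{eq:np}, $\ip y{\psi(s)}=\ip{\bar y}{\psi(s)}$ is largest at $s=\bar y$, so
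\[
c^*-\frac12=\frac1{2N^2}\sum_{t,u}\max\{|\bar y_t|,|\bar y_u|\}.
\]
The central limit theorem and uniform integrability give $\sqrt G\,B\to\frac12E\max\{|Z|,|Z'|\}=1/\sqrt\pi$, where $Z$ and $Z'$ are independent standard normal variables.

For a single round robin, rate each team by its wins minus losses. If games $t$ and $u$ involve four distinct teams, then $y_ts_t+y_us_u=4+X$. Given $y_t$ and $y_u$, the variable $X$ is a sum of $4(m-4)$ independent fair signs and an independent, symmetric, even integer bounded by $4$ in absolute value. The local central limit theorem gives
\[
E_0\sgn(4+X)=P\big(X\in\{-2,0,2,4\}\big)\sim\frac4{\sqrt{2\pi m}}.
\]
The other pairs of games make up a fraction $O(1/m)$ of the sum in \eqref{eq:mw}. Hence $\sqrt G\,(E_0c(s)-1/2)\to\sqrt{2/\pi}$, and $\liminf\sqrt G\,B\ge\sqrt{2/\pi}$.

\begin{thebibliography}{99}
\bibitem{bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \textit{Electronic Journal of Statistics} 4, 384--414.
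\bibitem{bt} Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \textit{Biometrika} 39, 324--345.
\bibitem{bramley} Bramley, T. and Vitello, S. (2019). The effect of adaptivity on the reliability coefficient in adaptive comparative judgement. \textit{Assessment in Education} 26, 43--58.
\bibitem{byrne} Byrne, S. (2016). A note on the use of empirical AUC for evaluating probabilistic forecasts. \textit{Electronic Journal of Statistics} 10, 380--393.
\bibitem{cb} Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E. and Warmuth, M. K. (1997). How to use expert advice. \textit{Journal of the ACM} 44, 427--485.
\bibitem{chatterjee} Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\bibitem{cover} Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. In \textit{Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, 263--272.
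\bibitem{dudley} Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \textit{Journal of Functional Analysis} 1, 290--330.
\bibitem{gopalan} Gopalan, P., Hu, L., Kim, M. P., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In \textit{Innovations in Theoretical Computer Science}.
\bibitem{haussler} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \textit{Journal of Combinatorial Theory, Series A} 69, 217--232.
\bibitem{hks} Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. arXiv:1204.0136.
\bibitem{horstein} Horstein, M. (1963). Sequential transmission using noiseless feedback. \textit{IEEE Transactions on Information Theory} 9, 136--143.
\bibitem{hg} Huo, R. and Glickman, M. E. (2022). ROC analysis for paired comparison data. arXiv:2211.15622.
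\bibitem{kns} Kleinberg, R., Niculescu-Mizil, A. and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. \textit{Machine Learning} 80, 245--272.
\bibitem{kolt} Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. \textit{IEEE Transactions on Information Theory} 47, 1902--1914.
\bibitem{okk} Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
\bibitem{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem{rss} Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. In \textit{Advances in Neural Information Processing Systems} 25.
\bibitem{shah} Shah, N. B., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. J. (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. \textit{IEEE Transactions on Information Theory} 63, 934--959.
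\bibitem{elo} Tang, S., Wang, Y. and Jin, C. (2025). Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985.
\bibitem{thurstone} Thurstone, L. L. (1927). A law of comparative judgment. \textit{Psychological Review} 34, 273--286.
\bibitem{vovk} Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In \textit{Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics}.
\end{thebibliography}

\end{document}
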